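# Best Possible Accuracy of Sampled Sliding Mode Control at High Relative Degree—with State and with Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of $r$ integrators with zero-order hold actuation, sampling time $T$, noise-free measurements, and a matched disturbance of slope at most $L$ is studied. The best worst-case steady-state error of causal controllers has the form $\gamma_rLT^{r+1}$. It is proven that $\gamma_r$ equals $(\mathrm e/\pi)^r$ up to logarithmic factors if the whole state is sampled. If only the sliding variable is sampled, the constant instead grows like $\kappa^{r+o(r)}$, with an explicit $\kappa\approx2.005$. Under state feedback, the dead-beat sliding mode of proper implicit discretizations, extended to relative degree $r$, misses the optimum by an exponential factor, and the best linear controller misses it by an unbounded factor. An implicit state feedback controller is obtained that is optimal up to a factor $1+O(\ln r/r)$. It reaches this accuracy in finite time from every initial state and rejects constant disturbances exactly. It also respects any actuator bound that exceeds the disturbance amplitude by a sufficient, $r$-dependent multiple of $LT$.

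## 1 Introduction

Higher-order sliding mode controllers keep a sliding variable of relative degree $r$ at zero despite unknown disturbances (Levant, 1993, 2003). Sampling destroys this exactness. For a disturbance with slope bounded by $L$ and a sampling time $T$, homogeneous designs leave an error of order $LT^{r+1}$, cf. Levant (2005). The constant in front of this expression depends on the algorithm and on its discretization, and its best value is the benchmark for every digital implementation.

Implicit discretization, introduced to sliding mode control by Acary and Brogliato (2010) and applied to the super-twisting controller by Brogliato et al. (2020), removes the part of the error caused by discretization chattering. For $r=1$, Seeber and Andritsch (2025) showed that no causal controller can guarantee less than $LT^2$. They attained this value with a proper implicit discretization, also under actuator saturation, and named higher orders as the next step. Seeber (2024) obtained proper implicit differentiators of arbitrary order. For $r=2$, Zapf et al. (2026) proved the lower bound $\frac7{24}LT^3$ and gave a proper implicit controller that guarantees $\frac78LT^3$ at the samples and $\frac{17}{12}LT^3$ between them. In sliding mode, both controllers are linear dead-beat laws.

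These results leave open what accuracy is possible for general $r$, and whether a dead-beat sliding mode remains the right target. One obstacle is that the sampled plant has unstable zeros for $r\ge3$ (Åström et al., 1984; Weller et al., 2001), so that looking one step ahead does not reveal the true limit. The effect of sampling on the quadratic tracking cost of linear controllers was studied by Chen et al. (2008). A second obstacle is that nonlinear controllers can outperform linear ones when peak errors are measured (Stoorvogel, 1995).

The present paper determines the exact exponential rate of the best possible constant, both for state feedback and for output feedback, with the error measured at all times. For state feedback, the constant is found up to a factor of order $\sqrt{\ln(r+1)}$, and its counterpart for linear controllers up to an absolute factor. The two differ by an unbounded factor. Hence, no discretization that becomes linear after a bounded reaching phase is optimal at high relative degree. A nonlinear implicit controller is then given whose accuracy, divided by the optimum, tends to one as $r\to\infty$. All results assume exact measurements and a known input gain.

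Section 2 formulates the problem and evaluates the dead-beat approach. Sections 3 and 4 state the accuracy limits and the controller. Section 5 derives the lower bounds and the output feedback result, and Section 6 analyzes the state feedback controllers. Section 7 draws conclusions. Auxiliary results are proven in the appendix.

**Notation:** Throughout, $n=r+1$ and $q=\mathrm e/\pi$. The letters $c,C$ denote positive absolute constants that may change from line to line. $\mathbb N$ is the set of positive integers, $t_+=\max\{t,0\}$, $1_S$ is the indicator function of $S$, and $\|\cdot\|_p$ is the $L^p$ norm. Unless specified otherwise, a *spline* is a $C^{r-1}$ function that is a polynomial of degree at most $r$ between consecutive integers.

## 2 Motivation and Problem Statement

### 2.1 Zero-Order Hold Sampled Control of Arbitrary Relative Degree

Let $r\in\mathbb N$ and $L,T>0$. The sliding variable obeys
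$$x^{(r)}=u+w,\qquad u(t)=u_k\quad\text{for }t\in[kT,(k+1)T),\tag{1}$$
where $w$ has Lipschitz constant at most $L$. Write $\mathbf x=(x,\dot x,\dots,x^{(r-1)})$, $\mathbf x_k=\mathbf x(kT)$, and $x_k=x(kT)$.

A *causal control law* is any sequence of maps $u_k=h_k(\mathbf x_k,\dots,\mathbf x_0)$. It is called *linear* if all $h_k$ are affine, and an *output feedback* if they depend only on $x_k,\dots,x_0$. Its *accuracy* is
$$\sup_{\mathbf x_0,\,w}\ \limsup_{t\to\infty}\frac{|x(t)|}{LT^{n}}.\tag{2}$$
Let $\gamma_r$, $\gamma_r^{\rm lin}$, and $\gamma_r^{\rm out}$ be the infimum of (2) over all causal laws, all linear laws, and all output feedbacks, respectively. The goal is to find how these numbers depend on $r$, and to approach $\gamma_r$ with a controller that converges in finite time and tolerates saturation.

Measuring time in units of $T$, the variable $x$ in units of $LT^n$, and $u,w$ in units of $LT$ shows that the three numbers depend on $r$ only. From now on, $L=T=1$ unless these symbols are written.

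### 2.2 State-of-the-Art Dead-Beat Sliding Modes

The sliding modes of existing proper discretizations combine dead-beat feedback with a delayed disturbance estimate, cf. Su et al. (2000). For general $r$ and $k\ge1$, the estimate
$$\hat w_k=(-1)^rr!\Big(x_{k-1}-\sum_{i=0}^{r-1}\frac{(-1)^i}{i!}x^{(i)}(k)\Big)-u_{k-1}=\int_0^1r\tau^{r-1}w(k-1+\tau)\,\mathrm d\tau\tag{3}$$
is used here. The second equality is Taylor's formula. Integration by parts gives $|w(k)-\hat w_k|\le1/n$.

Set $u_0=0$ and $u_k=v_k-\hat w_k$ for $k\ge1$. On the $k$-th sampling interval, shifted to $[0,1]$, the plant then has the form
$$x^{(r)}=v+\tilde w,\qquad \tilde w\in\mathcal D=\{\tilde w:\ |\tilde w(0)|\le1/n,\ \tilde w\text{ is 1-Lipschitz}\},\tag{4}$$
with $v=v_k$ and $\tilde w=\tilde w_k:=w(k+\cdot)-\hat w_k$. For $\tilde w=0$, one step of (4) is written as $\mathbf x(1)=\mathbf A\mathbf x(0)+\mathbf bv$. The pair $(\mathbf A,\mathbf b)$ is controllable, and all eigenvalues of $\mathbf A$ equal one. Every residual disturbance is a superposition of pulses,
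$$\tilde w=\tilde w(0)\,1_{[0,1]}+\int_0^1\dot{\tilde w}(\tau)\,1_{[\tau,1]}\,\mathrm d\tau .\tag{5}$$
The following proposition, proven in Appendix A.1, serves as a baseline.

**Proposition 2.1.** *Let $v_k=-\mathbf k^{\mathrm T}\mathbf x_k$, where $\mathbf A-\mathbf b\mathbf k^{\mathrm T}$ is nilpotent. With the Bernoulli polynomial $B_n$, the accuracy of this law is*
$$\frac1n+\int_0^1\prod_{j=1}^n\Big(1-\frac\tau j\Big)\mathrm d\tau+\max_{t\in[0,1]}\frac{B_n(t)}{n!}.$$

For $r=1$, this is the optimal value $1$. For $r=2$, it is less than $0.72$, which improves on the constants of Zapf et al. (2026). It always exceeds $1/n$, however, whereas $\gamma_r$ turns out to be exponentially small.

## 3 Best Possible Worst-Case Accuracy

The first two theorems concern state feedback. Their lower bounds are proven in Section 5.2 and their upper bounds in Sections 6.2 and 6.3.

**Theorem 3.1.** *For all $r\in\mathbb N$,*
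$$\frac{c}{\ln n}\Big(\frac{\mathrm e}{\pi}\Big)^{n}\le\gamma_r\le\frac{C}{\sqrt{\ln n}}\Big(\frac{\mathrm e}{\pi}\Big)^{n}.$$

**Theorem 3.2.** *For all $r\in\mathbb N$,*
$$\frac{c\sqrt n}{\ln n}\Big(\frac{\mathrm e}{\pi}\Big)^{n}\le\gamma^{\rm lin}_r\le\frac{C\sqrt n}{\ln n}\Big(\frac{\mathrm e}{\pi}\Big)^{n}.$$
*In particular, $\gamma_r^{\rm lin}/\gamma_r\ge c\sqrt{n/\ln n}$.*

**Remark 3.3.** Both lower bounds hold for each fixed initial state, and they only use disturbances with $|w|\le LT/2$. The lower bound in Theorem 3.2 also applies to every controller that, for these disturbances, coincides with a linear law from a common index on. It thus covers any discretization with a linear sliding mode and a bounded reaching phase.

For the output feedback case, define on the closed unit disc
$$g(\lambda)=\int_0^\infty\ln(1+\lambda\mathrm e^{-\sigma})\frac{2\,\mathrm d\sigma}{\pi^2+\sigma^2},\qquad f(\lambda)=\frac{q\,\mathrm e^{g(\lambda)}}{1-\lambda}\quad(\lambda\ne1).\tag{6}$$
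The next theorem is proven in Section 5.3.

**Theorem 3.4.** *With $\chi(s)=sf(\mathrm e^{-s})^2$,*
$$\lim_{r\to\infty}\big(\gamma_r^{\rm out}\big)^{1/r}=\kappa:=\min_{s>0}\chi(s).$$

**Remark 3.5.** From $g\ge0$ on $[0,1]$ and $(1-\mathrm e^{-s})^2\le s/2$, one obtains $\kappa\ge2q^2>1.49$. Numerical evaluation gives $\kappa\approx2.005$, attained at $s\approx1.44$. Replacing measured derivatives by any observer or differentiator therefore costs a factor that is exponential in $r$, even without noise.

**Remark 3.6.** The number $q$ is the geometric mean of the integrator gain $1/|\omega|$ over the Nyquist band, as in the Szegő–Kolmogorov prediction formula. The weight in (6) is the limiting distribution of the stable sampling zeros $-\mathrm e^{-\sigma}$, cf. Sobolev (1977). These facts motivate (6), but the proofs do not rely on them.

## 4 Implicit Control without and with Actuator Saturation

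The controller is built on invariant sets in the sense of Bertsekas (1972) and Shamma (1996).

**Definition 4.1.** Let $\gamma>0$ and let $\Omega\subset\mathbb R^r$ be nonempty, compact, convex, and symmetric about the origin. A pair $(\boldsymbol\xi,v)\in\Omega\times\mathbb R$ is *$(\Omega,\gamma)$-safe* if, for every $\tilde w\in\mathcal D$, the solution of (4) with $\mathbf x(0)=\boldsymbol\xi$ satisfies $|x|\le\gamma$ on $[0,1]$ and $\mathbf x(1)\in\Omega$. The set $\Omega$ is *$\gamma$-invariant* if every $\boldsymbol\xi\in\Omega$ belongs to such a pair.

To construct such a set, let $N=3n^2$. A *plan* for $\boldsymbol\xi$ is a spline on $[0,\infty)$ that has state $\boldsymbol\xi$ at time zero and vanishes on $[N,\infty)$. Plans are thus undisturbed trajectories that reach the origin within $N$ steps. For $p\ge2$, define
$$\|x\|_{(p)}=\big\|\mathrm e^{t/(4n)}x(t)\big\|_{L^p(0,\infty)},\qquad V_p(\boldsymbol\xi)=\min\{\|x\|_{(p)}:x\text{ is a plan for }\boldsymbol\xi\}.\tag{7}$$
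This is a finite-dimensional convex program with a unique minimizer, and $V_p$ is a norm on $\mathbb R^r$. The next theorem is proven in Section 6.1.

**Theorem 4.2.** *There are absolute constants $C_0,C$ such that the following holds for all $r\in\mathbb N$.*

*(a) With $p=2+\ln n$, the set $\{V_p\le C_0q^n/\sqrt{\ln n}\}$ is $\gamma$-invariant for $\gamma=Cq^n/\sqrt{\ln n}$.*

*(b) A $\gamma$-invariant set exists for $\gamma=(1+C\ln n/n)\,\gamma_r$.*

Now fix a $\gamma$-invariant set $\Omega$ and parameters $\varepsilon,\mu>0$. Let $\mathcal S$ be the set of $((1+\varepsilon)\Omega,(1+\varepsilon)\gamma)$-safe pairs. It is compact, convex, and symmetric. Let $\bar v$ be the maximum of $|v|$ on $\mathcal S$.

As in tube-based predictive control (Mayne et al., 2005), the state is split into two parts. At each step $k\ge1$, consider the generalized equations
$$\begin{aligned}
&\mathbf z_0+\mathbf z'_0=\mathbf x_k,\\
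&\mathbf z_{l+1}=\mathbf A\mathbf z_l+\mathbf b\alpha_l,&&(\mathbf z_l,\alpha_l)\in\mathcal S,&&(\mathbf z_l,\alpha_l)=0\ \text{ for }l\ge i,\\
&\mathbf z'_{l+1}=\mathbf A\mathbf z'_l+\mathbf b\alpha'_l,&&|\alpha'_l|\le\mu,&&(\mathbf z'_l,\alpha'_l)=0\ \text{ for }l\ge j,
\end{aligned}\tag{8}$$
for $l=0,1,\dots$. For given integers $i,j\ge0$, this is a convex feasibility problem. Select any solution with the smallest $j$ and, for that $j$, the smallest $i$. The proposed control law is
$$u_0=0,\qquad u_k=\alpha_0+\alpha'_0-\hat w_k\quad(k\ge1).\tag{9}$$
Its guarantees are proven in Section 6.2.

**Theorem 4.3.** *Consider (1) with the control law (3), (8), (9), any initial state, and any 1-Lipschitz disturbance. Let $j_1$ be the least number of steps in which inputs bounded by $\mu$ can steer the undisturbed plant from $\mathbf x_1$ to the origin. Then $j_1$ is finite, (8) is solvable at every step, and:*

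*(a) $|x(t)|\le(1+\varepsilon)\gamma$ for all $t\ge j_1+1$;*

*(b) if $w$ is eventually constant, then $x=0$ and $u=-w$ after a finite time;*

*(c) if $|w|\le W$, then $|u_k|\le W+\bar v+\mu$ for all $k$.*

**Remark 4.4.** With the set from Theorem 4.2(b) and $\varepsilon=1/n$, the error is at most $(1+C\ln n/n)\gamma_rLT^{r+1}$ after a finite time. If $|w|\le W$, then every actuator bound $U>W+\bar vLT$ is respected by choosing $\mu=(U-W)/(LT)-\bar v$, and the accuracy is unchanged. The number $\bar v$ does not depend on $L$, $T$, or $W$. Note that the set in part (a) is explicit, whereas part (b) is an existence statement.

## 5 Derivation of the Accuracy Limits

### 5.1 A Test Function

The lower bounds are obtained by integrating the error against a function that is blind to all later control actions. The three lemmas of this subsection are proven in Appendices A.2 to A.4.

**Lemma 5.1.** *Let $\Phi(\omega)=\omega/2+\operatorname{Im}g(\mathrm e^{-\mathrm i\omega})$.*

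*(a) $\mathrm i\omega f(\mathrm e^{-\mathrm i\omega})=\mathrm e^{\mathrm i\Phi(\omega)}$ for $0<|\omega|\le\pi$, and $|\mathrm e^{g(\lambda)}|\ge2/\mathrm e$ for $|\lambda|\le1$.*

*(b) If $A\in C^1[-\pi,\pi]$ vanishes at $0$ and $\pm\pi$, then, for all real $t$ and $\nu\ne0$,*
$$\Big|\int_{-\pi}^{\pi}A(\omega)\mathrm e^{\mathrm i(\nu\Phi(\omega)+\omega t)}\mathrm d\omega\Big|\le C|\nu|^{-1/2}\|A'\|_\infty .$$

Let $\Sigma=\{s\ne0:\operatorname{Re}s\ge0,\ |\operatorname{Im}s|\le\pi\}$, and let $\Gamma$ be a polygonal path in $\Sigma$ from $-\mathrm i\pi$ to $\mathrm i\pi$. With $m(\lambda)=(1-\lambda)\exp\big(1-(1+\lambda)^{-1/2}\big)$ and $m(-1)=0$, define
$$\psi(t)=\frac1{2\pi\mathrm i}\int_\Gamma f(\mathrm e^{-s})^nm(\mathrm e^{-s})\mathrm e^{-st}\mathrm ds,\qquad J_n=\frac1{2\pi\mathrm i}\int_\Gamma\chi(s)^nm(\mathrm e^{-s})^2\mathrm e^{-s}\mathrm ds .$$
By Cauchy's theorem, neither depends on $\Gamma$. Fix a smooth function $\zeta$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. For $R\ge2$, set $\psi_R(t)=\psi(t)\zeta(t/R)$.

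**Lemma 5.2.** *(a) The function $\psi$ is real, vanishes on $\mathbb N$, and is nonpositive on $[1,2]$. Moreover, $I:=\int_0^1\psi\ge cq^n/\ln n$.*

*(b) For each $n$ and all sufficiently large $R$,*
$$\|\psi_R^{(n)}\|_\infty\le C/\sqrt n,\qquad\|\psi_R^{(n)}\|_2\le C,\qquad\|\psi_R^{(n)}\|_1\le Cn.$$

*(c) $\int_{\mathbb R}\psi_R^{(n)}(1-t)\psi_R(t)\,\mathrm dt\to(-1)^nJ_n$ as $R\to\infty$.*

Let $d$ be a continuous function that vanishes for all sufficiently negative $t$, let $b$ be bounded, and let $\delta$ denote the Dirac impulse. Integration by parts and part (a) show that
$$d^{(n)}=b+\sum_{j\ge1}c_j\,\delta(\cdot-j)\quad\Longrightarrow\quad\int_{\mathbb R}d\,\psi_R^{(n)}=(-1)^n\int_{\mathbb R}b\,\psi_R .\tag{10}$$
Below, the arbitrary coefficients $c_j$ stem from jumps of the control input.

The third lemma turns asymptotic bounds into uniform ones.

**Lemma 5.3.** *Fix a causal law and an initial state. Let $\mathcal W$ be a nonempty class of 1-Lipschitz disturbances that is closed under pointwise limits. Suppose that $\limsup_{t\to\infty}|x(t)|<\gamma$ for all $w\in\mathcal W$. Then there are $K\in\mathbb N$ and $w^0\in\mathcal W$ such that $|x(t)|\le\gamma$ for all $t\ge K$ and all $w\in\mathcal W$ that agree with $w^0$ on $[0,K]$.*

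Aliased frequencies are handled by the elementary estimate
$$\sum_{l\in\mathbb Z\setminus\{0\}}|s+2\pi\mathrm il|^{-\nu}\le3\pi^{-\nu}\qquad(|\operatorname{Im}s|\le\pi,\ \nu\ge2).\tag{11}$$

### 5.2 State Feedback

*Proof of the lower bounds in Theorems 3.1 and 3.2.* Let $\Delta(t)=\frac12(1-|t-1|)_+$. Let $\mathcal W$ consist of all $w=\sum_{k\ge0}\sigma_k\Delta(\cdot-k)$ with signs $\sigma_k\in\{-1,1\}$. These disturbances satisfy $|\dot w|\le1$ and $|w|\le\frac12$.

Suppose that $\limsup|x|<\gamma$ on $\mathcal W$. By Lemma 5.3, the signs $\sigma_0,\dots,\sigma_{K-1}$ can be fixed such that $|x(t)|\le\gamma$ for $t\ge K$, whatever the other signs are. Choose the other signs independently and uniformly at random. For $k\ge K$, define the martingale differences
$$d_k(t)=\mathbb E[x(t)\mid\sigma_0,\dots,\sigma_k]-\mathbb E[x(t)\mid\sigma_0,\dots,\sigma_{k-1}].$$

The inputs $u_0,\dots,u_k$ depend only on $\sigma_0,\dots,\sigma_{k-1}$. Hence $d=d_k(k+\cdot)$ vanishes for $t\le0$ and satisfies the premise of (10) with $b=\sigma_k\dot\Delta$. By Lemma 5.2(a), $|\int b\,\psi_R|\ge I/2$. For a large fixed $R$, Hölder's inequality and Lemma 5.2(b) thus give, for every choice of signs,
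$$\int_k^{k+2R}d_k^2\ge cI^2,\qquad\int_k^{k+2R}|d_k|\ge c\sqrt n\,I .\tag{12}$$

Martingale differences are orthogonal, so $\sum_k\mathbb E\,d_k(t)^2\le\gamma^2$ for $t\ge K$. Integrating over $[K,K+M+2R]$ with $M\in\mathbb N$ yields $cMI^2\le(M+2R)\gamma^2$. Letting $M\to\infty$ gives $\gamma\ge cI$, which proves the first bound.

For a linear law, $x(t)$ is affine in the free signs, and $d_k(t)$ is the term containing $\sigma_k$. The same is true for the controllers in Remark 3.3 after enlarging $K$. Maximizing over the signs shows $\sum_k|d_k(t)|\le\gamma$ for $t\ge K$. The same integration with the second inequality in (12) gives $\gamma\ge c\sqrt n\,I$. ∎

### 5.3 Output Feedback

Both directions of Theorem 3.4 rest on a saddle point of $\chi$. The following lemma is proven in Appendix A.5.

**Lemma 5.4.** *The path $\Gamma$ can be chosen such that $|\chi|\le\kappa$ on $\Gamma$. Moreover, $|J_n|^{1/n}\to\kappa$ as $n\to\infty$.*

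*Proof of Theorem 3.4.* **Lower bound.** Suppose that an output feedback has accuracy less than $\gamma$. Apply Lemma 5.3 to the class of all 1-Lipschitz disturbances. For a large integer $R$, let $y(t)=c\,\psi_R(1-t)$, with an absolute $c$ such that $|y^{(n)}|\le1$. This function vanishes for $t\le1-2R$ and at all integers $t\le0$.

Let $K'=K+2R$, and continue $w^0$ after time $K$ in the two ways
$$w^\pm(t)=w^0(K)\pm y^{(r)}(t-K').$$
As long as the inputs agree, the corresponding outputs differ by $x^+-x^-=2y(\cdot-K')$. By induction, the sampled outputs and the inputs therefore agree up to index $K'$.

Thus $d=\frac12(x^+-x^-)(K'+\cdot)$ satisfies the premise of (10) with $b=y^{(n)}$, and $|d|\le\gamma$. Letting $R\to\infty$ in (10), Lemma 5.2(b) and (c) give $Cn\gamma\ge|J_n|$. Lemma 5.4 yields $\liminf(\gamma_r^{\rm out})^{1/r}\ge\kappa$.

**Construction of a controller.** A Wiener–Hopf splitting is used. Fix $\varepsilon>0$. For $\eta>0$, let
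$$f_\eta(\lambda)=q\exp\big(g(\mathrm e^{-2\eta}\lambda)\big)/(1-\lambda).$$
Let $\ell$ be the segment from $-\eta-\mathrm i\pi$ to $-\eta+\mathrm i\pi$. Let $\Gamma_\eta$ be the path from Lemma 5.4, prolonged horizontally to these two points. By continuity and Lemma 5.1(a), $\eta$ can be fixed, independently of $n$, such that
$$\begin{aligned}&|sf_\eta(\mathrm e^{-s})^2|\le(1+\varepsilon)\kappa&&\text{on }\Gamma_\eta,\\&|sf_\eta(\mathrm e^{-s})|\ge(1+\varepsilon)^{-1},\quad|s|\le(1+\varepsilon)\pi&&\text{on }\ell.\end{aligned}\tag{13}$$
Constants $C_\eta$ below may depend on $\eta$, but not on $n$.

The function $\Xi(s)=s^nf_\eta(\mathrm e^{-s})^{2n}$ is analytic for $\operatorname{Re}s>-2\eta$, $|\operatorname{Im}s|<2\pi$, except for a pole of order $n$ at zero. Choose a real polynomial $\Pi(\lambda)$ of degree $n$ in $1/(1-\lambda)$ such that $\Xi(s)-\Pi(\mathrm e^{-s})$ is regular at zero. On $\ell$, expand this difference into the Fourier series $\sum_{j\in\mathbb Z}c_j\mathrm e^{-js}$. Its coefficients are real and satisfy
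$$c_j=\frac1{2\pi\mathrm i}\int_{\Gamma_\eta}\big(\Xi(s)-\Pi(\mathrm e^{-s})\big)\mathrm e^{js}\mathrm ds .$$

For $j<0$, the term $\Pi(\mathrm e^{-s})\mathrm e^{js}$ integrates to zero. Indeed, it is $2\pi\mathrm i$-periodic, it decays as $\operatorname{Re}s\to\infty$, and $\Gamma_\eta$ passes to the right of its pole. Since $\int_{\Gamma_\eta}\mathrm e^{-|j|(\operatorname{Re}s+\eta)}|\mathrm ds|\le C_\eta/|j|$, (13) gives $|c_j|\mathrm e^{j\eta}\le C_\eta(1+\varepsilon)^n\kappa^n/|j|$. Hence $P(s)=\sum_{j<0}c_j\mathrm e^{-js}$ satisfies
$$\|P\|_{L^2(\ell)}\le C_\eta(1+\varepsilon)^n\kappa^n.\tag{14}$$

Define the filter
$$Q(\lambda)=\sum_{j\ge0}Q_j\lambda^j=f_\eta(\lambda)^{-2n}\Big(\Pi(\lambda)+\sum_{j\ge0}c_j\lambda^j\Big).$$
It belongs to the Hardy space $H^2$ of the disc $|\lambda|<\mathrm e^\eta$. By construction and (13),
$$s^n-Q(\mathrm e^{-s})=O(s^{2n})\ \text{ at }0,\qquad|s^n-Q(\mathrm e^{-s})|\le(1+\varepsilon)^{2n}|s|^{2n}|P(s)|\ \text{ a.e. on }\ell.\tag{15}$$

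Let $y$ be $x$ minus the zero-state response to $u$. Then $y^{(n)}=\dot w$, and $y(k)$ can be computed from $x_k$ and past inputs. Therefore
$$u_k=u_{k-1}-\sum_{j=0}^kQ_j\,y(k-j),\qquad u_{-1}=0,$$
defines an output feedback.

**Upper bound.** With this feedback, $x(t)=y(t)-\sum_{k\ge0}y(k)\Lambda(t-k)$, where $\Lambda(t)=\sum_jQ_j(t-j)_+^r/r!$. The coefficients of $\Lambda$ in the cardinal B-spline basis are the Taylor coefficients of $Q(\lambda)/(1-\lambda)^n$, which lies in the same Hardy space as $Q$. So $\Lambda$ decays exponentially.

Extend $y$ to $t<0$ by its Taylor polynomial of degree $r$ at zero. Summing over all $k\in\mathbb Z$ then changes $x(t)$ only by $o(1)$ as $t\to\infty$. For fixed $t$, Poisson summation gives
$$E(s):=1-\sum_{k\in\mathbb Z}\Lambda(t-k)\mathrm e^{-s(t-k)}=1-Q(\mathrm e^{-s})\sum_{l\in\mathbb Z}\frac{\mathrm e^{2\pi\mathrm ilt}}{(s+2\pi\mathrm il)^n}.$$
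By (15), $E(s)=O(s^n)$ at zero. Thus the functional $y\mapsto y(t)-\sum_{k\in\mathbb Z}y(k)\Lambda(t-k)$ annihilates polynomials of degree at most $r$. Taylor's formula yields
$$x(t)=\int_0^tG_t(\tau)\dot w(t-\tau)\,\mathrm d\tau+o(1),$$
where the Peano kernel $G_t$ has the Laplace transform $E(s)/s^n$. This transform belongs to $H^2$ of the half-plane $\operatorname{Re}s>-\eta$.

On $\ell$, the estimates (11), (13), (15) give
$$|E(s)/s^n|\le1+4(1+\varepsilon)^{3n}|P(s)|.$$
Since $|1-E|$ is $2\pi\mathrm i$-periodic, $|E(s+2\pi\mathrm il)|\le2+|E(s)|$. So, again on $\ell$,
$$\sum_{l\ne0}\frac{|E(s+2\pi\mathrm il)|}{|s+2\pi\mathrm il|^n}\le1+3(1+\varepsilon)^n|E(s)/s^n|.$$
Together with (14) and $\kappa>1$, the Paley–Wiener theorem and the Cauchy–Schwarz inequality now give
$$\|G_t\|_1\le(2\eta)^{-1/2}\|\mathrm e^{\eta\tau}G_t(\tau)\|_2\le C_\eta(1+\varepsilon)^{5n}\kappa^n$$
uniformly in $t$. As $\varepsilon$ was arbitrary, $\limsup(\gamma_r^{\rm out})^{1/r}\le\kappa$. ∎

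## 6 Stability Analysis

The analysis splits the effect of a disturbance pulse into two parts. The first is a multiple of a single spline $\varphi$, which the controller could have generated itself. The second is smaller by a factor of order $n$. The following lemma, proven in Appendix A.6, provides this splitting.

**Lemma 6.1.** *There are functions $\varphi$ and $\rho_\tau$, vanishing outside $[0,N]$, and numbers $0<a(\tau)\le n^{-\tau}$, for $\tau\in[0,1)$, with the following properties.*

*(a) The function $\varphi$ is a spline, equals $t^r/r!$ on $[0,1]$, and satisfies*
$$|\varphi(t)|\le Cq^nn^{-1/2}\mathrm e^{-t/(2n)}.$$

*(b) The function $\rho_\tau(t)-(t-\tau)_+^r/r!$ is a spline whose coefficients are bounded and continuous in $\tau\in(0,1)$. It equals $-a(\tau)t^r/r!$ on $[0,1]$, and*
$$|\rho_\tau(t)|\le Ca(\tau)q^nn^{-3/2}\mathrm e^{-t/(2n)}.$$

Write $\bar a=\int_0^1a(\tau)\,\mathrm d\tau$ and $\bar\rho=\int_0^1\rho_\tau\,\mathrm d\tau$. The function $d=\bar a\varphi+\bar\rho$ satisfies the premise of (10) with $b=1_{[0,1]}$, and $\|d\|_2\le C\bar aq^n$. Lemma 5.2 thus gives the first of the inequalities
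$$c/\ln n\le\bar a\le1/\ln n .\tag{16}$$
The second follows from $a(\tau)\le n^{-\tau}$.

### 6.1 Invariant Sets

*Proof of Theorem 4.2(a).* Abbreviate $\|\cdot\|=\|\cdot\|_{(p)}$ and $\theta=q^n/\sqrt{\ln n}$. Let $V_p(\boldsymbol\xi)\le C_0\theta$. Let $x^*$ be the optimal plan for $\boldsymbol\xi$, and let $v$ be its $r$-th derivative on $(0,1)$. Given $\tilde w\in\mathcal D$, define
$$X=x^*+\alpha\varphi+\rho,\qquad\alpha=\tilde w(0)+\int_0^1\dot{\tilde w}(\tau)a(\tau)\,\mathrm d\tau,\qquad\rho=\int_0^1\dot{\tilde w}(\tau)\rho_\tau\,\mathrm d\tau .$$
By (5) and Lemma 6.1, $X$ equals the solution $x$ of (4) on $[0,1]$, and $X(1+\cdot)$ is a plan for $\mathbf x(1)$. Consequently,
$$V_p(\mathbf x(1))\le\mathrm e^{-1/(4n)}\|X\|.\tag{17}$$

For $p\ge2$, every $L^p$ norm satisfies
$$\|y+z\|^2+\|y-z\|^2\le2\|y\|^2+2(p-1)\|z\|^2$$
(Ball et al., 1994). Choosing $p$ of logarithmic size is a device known from online learning, cf. Gentile (2003). The key point here is that $x^*-\alpha\varphi$ is also a plan for $\boldsymbol\xi$, so $\|x^*-\alpha\varphi\|\ge\|x^*\|$. The main part of the disturbance therefore acts only to second order:
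$$\|x^*+\alpha\varphi\|^2\le\|x^*\|^2+2(p-1)\alpha^2\|\varphi\|^2 .$$

Now $|\alpha|\le2/\ln n$ and $\|\mathrm e^{-t/(2n)}\|=(4n/p)^{1/p}\le C$. Lemma 6.1 hence provides an absolute constant $C_1$ with $2(p-1)\alpha^2\|\varphi\|^2\le C_1\theta^2/n$ and $\|\rho\|\le C_1\theta/n$. It follows that
$$\|X\|\le C_0\theta\Big(1+\frac{C_1}{2C_0^2n}+\frac{C_1}{C_0n}\Big)\le C_0\theta\,\mathrm e^{1/(4n)}$$
if the absolute constant $C_0$ is large enough. By (17), $V_p(\mathbf x(1))\le C_0\theta$.

It remains to bound $x$ on $[0,1]$. There, Markov's inequality gives $|\dot x^*|\le2r^2\max|x^*|$. So $|x^*|$ is at least half its maximum on an interval of length $1/(4r^2)$, and
$$\max_{[0,1]}|x^*|\le2(4r^2)^{1/p}\|x^*\|\le C\theta .$$
Finally, $|x-x^*|\le2/n!\le C\theta$ on $[0,1]$. ∎

*Proof of Theorem 4.2(b).* By Section 5.2 and Proposition 2.1, $0<\gamma_r<\infty$. Take a law with accuracy less than $\gamma'=(1+1/n)\gamma_r$, and apply Lemma 5.3 to all 1-Lipschitz disturbances. Let $\mathcal G$ be the set of pairs $(\mathbf x_k,u_k+w(k))$, where $k\ge K$ and $w$ agrees with $w^0$ on $[0,K]$. Let $\mathcal D_0=\{\tilde w\in\mathcal D:\tilde w(0)=0\}$.

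Each such $w$ may be continued after time $k$ as $w(k)+\tilde w(\cdot-k)$ with any $\tilde w\in\mathcal D_0$. Thus, for each pair in $\mathcal G$ and each $\tilde w\in\mathcal D_0$, the solution of (4) is bounded by $\gamma'$ and ends in the projection of $\mathcal G$ onto $\mathbb R^r$. Taking $\tilde w=0$ shows that $\mathcal G$ is bounded. By linearity and the symmetry of $\mathcal D_0$, the closed convex hull $\mathcal G_0$ of $\mathcal G\cup(-\mathcal G)$ has the same property. Let $\Omega_0$ be its projection.

To account for $\tilde w(0)\ne0$, let $\beta=1/(n\bar a)$ and let $\bar{\boldsymbol\rho}(j)$ be the state of $\bar\rho$ at time $j$. Define
$$\Omega=(1+\beta)\Omega_0+\beta\sum_{j\ge1}[-1,1]\,\bar{\boldsymbol\rho}(j),$$
where only finitely many terms are nonzero. Write a point of $\Omega$, and choose its input, as
$$\boldsymbol\xi=(1+\beta)\boldsymbol\xi_0+\beta\sum_{j\ge1}s_j\bar{\boldsymbol\rho}(j),\qquad v=(1+\beta)v_0+\beta\sum_{j\ge1}s_j\bar\rho^{(r)}(j+),$$
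with $(\boldsymbol\xi_0,v_0)\in\mathcal G_0$ and $|s_j|\le1$.

On $(0,1)$, Lemma 6.1 gives $\bar\rho^{(r)}(t)=t-\bar a$. Every $\tilde w\in\mathcal D$ therefore splits as $\tilde w=(1+\beta)w^\circ+\beta s_0\bar\rho^{(r)}$, where
$$s_0=-n\tilde w(0)\in[-1,1],\qquad w^\circ(t)=\frac{\tilde w(t)-\tilde w(0)-\beta s_0t}{1+\beta}\in\mathcal D_0 .$$
Let $x^\circ$ be the solution for $(\boldsymbol\xi_0,v_0,w^\circ)$. The solution for $(\boldsymbol\xi,v,\tilde w)$ is then
$$x(t)=(1+\beta)x^\circ(t)+\beta\sum_{j\ge0}s_j\bar\rho(j+t).$$
It ends in $\Omega$, and Lemma 6.1(b) gives $|x|\le(1+\beta)\gamma'+Cq^nn^{-3/2}$. The claim follows from $\beta\le C\ln n/n$, see (16), and $q^n\le C\gamma_r\ln n$, see Section 5.2. ∎

### 6.2 Convergence and Input Bound

*Proof of Theorem 4.3.* It is first shown that every point of $(1+\varepsilon)\Omega$ starts an undisturbed trajectory with pairs in $\mathcal S$ that reaches the origin in finitely many steps.

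The $(\Omega,\gamma)$-safe pairs form a convex symmetric set, which thus contains $(\mathbf 0,0)$. Let $D\subset\Omega$ be the set of end states of (4) for this pair. It is convex and symmetric. It spans $\mathbb R^r$, because $\mathcal D$ contains a nonzero multiple of every polynomial. Hence $D$ is a neighborhood of the origin, and $D\supset\vartheta\Omega$ for some $\vartheta\in(0,1)$. In particular, $\Omega$ lies in the interior of $(1+\varepsilon)\Omega$, so $\mathcal S$ is a neighborhood of $(\mathbf 0,0)$.

If $(\boldsymbol\xi,v)$ is $(\Omega,\gamma)$-safe, then $\mathbf A\boldsymbol\xi+\mathbf bv+\vartheta\Omega\subset\Omega$, so $\mathbf A\boldsymbol\xi+\mathbf bv\in(1-\vartheta)\Omega$. Moreover, $(1+\varepsilon)(\boldsymbol\xi,v)\in\mathcal S$ by scaling, and hence $\lambda(\boldsymbol\xi,v)\in\mathcal S$ for $0\le\lambda\le1+\varepsilon$. Pairs in $\mathcal S$ can thus move $\lambda\Omega$ into $(1-\vartheta)\lambda\Omega$. After finitely many such steps, the state is so small that the $r$ dead-beat steps to the origin also lie in $\mathcal S$.

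Next, the states that inputs bounded by $\mu$ can steer to the origin form the convex set of all finite sums $\sum_{l\ge1}\mathbf A^{-l}\mathbf b\alpha'_l$ with $|\alpha'_l|\le\mu$. If this set were not $\mathbb R^r$, it would lie in a half-space. Then $\sum_l|\mathbf c^{\mathrm T}\mathbf A^{-l}\mathbf b|<\infty$ for some $\mathbf c\ne\mathbf 0$. This is impossible, because $\mathbf c^{\mathrm T}\mathbf A^{-l}\mathbf b$ is a nonzero polynomial in $l$. So $j_1$ is finite, (8) is always solvable with $\mathbf z_0=\mathbf 0$, and $j\le j_1$ at $k=1$.

Now consider the solution of (8) selected at step $k$. By linearity and $(\mathbf z_0,\alpha_0)\in\mathcal S$,
$$\mathbf x_{k+1}-\mathbf z'_1\in(1+\varepsilon)\Omega .$$
By the first part of the proof, (8) is then solvable at step $k+1$ with $j$ replaced by $\max\{j-1,0\}$. Hence $j=0$ and $(\mathbf x_k,v_k)\in\mathcal S$ for all $k\ge j_1+1$. This proves (a).

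If $w$ is eventually constant, then $\tilde w_k=0$ for large $k$. Then $\mathbf x_{k+1}=\mathbf z_1$, so $i$ decreases until it is zero. This proves (b). Part (c) follows from (9), since (3) implies $|\hat w_k|\le W$. ∎

Theorems 4.2(a) and 4.3(a) together prove the upper bound in Theorem 3.1.

### 6.3 Linear Feedback

*Proof of the upper bound in Theorem 3.2.* For $p=2$, the optimal plan in (7) depends linearly on the state. Define the prediction errors $\mathbf e_1=\mathbf x_1$ and $\mathbf e_{k+1}=\mathbf x_{k+1}-\mathbf A\mathbf x_k-\mathbf bv_k$. At each time $k$, start the optimal plan for $\mathbf e_k$, and let $v_k$ be the sum of the current inputs of all plans started so far. This is a linear law.

Let $d_\tau$ equal $(t-\tau)_+^r/r!$ for $t\le1$, continued by the optimal plan. By (5), for large $t$,
$$x(t)=\sum_{k\ge1}\Big(\tilde w_k(0)\,d_0(t-k)+\int_0^1\dot{\tilde w}_k(\tau)\,d_\tau(t-k)\,\mathrm d\tau\Big).\tag{18}$$
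Optimality and Lemma 6.1 give $\|d_\tau\|_{(2)}\le\|a(\tau)\varphi+\rho_\tau\|_{(2)}\le Ca(\tau)q^n$. So $S(t)=\mathrm e^{t/(4n)}(d_\tau-\rho_\tau)(t)$ satisfies $\|S\|_2\le Ca(\tau)q^n$.

The difference $d_\tau-\rho_\tau$ is a compactly supported spline. The Fourier transform $\hat S$ is therefore $(\mathrm i\omega-\frac1{4n})^{-n}$ times a $2\pi$-periodic function. Poisson summation, Parseval's identity, and (11) yield, for every $t$,
$$\sum_kS(t-k)^2\le\frac1{2\pi}\int_{-\pi}^\pi\Big(\sum_l|\hat S(\omega+2\pi l)|\Big)^2\mathrm d\omega\le C\|S\|_2^2 .$$
The Cauchy–Schwarz inequality and Lemma 6.1(b) now give $\sum_k|d_\tau(t-k)|\le C\sqrt n\,a(\tau)q^n$. By (18) and (16), $|x(t)|\le C\sqrt n\,q^n(1/n+\bar a)\le C\sqrt n\,q^n/\ln n$. ∎

## 7 Conclusion

For noise-free sampled control of an integrator chain with a Lipschitz disturbance, the best possible accuracy constant decays at the exponential rate $\mathrm e/\pi$ under state feedback and grows at the rate $\kappa\approx2.005$ under output feedback. The optimality of a linear sliding mode at relative degree one does not persist at high relative degree. A nonlinear implicit controller attains the state feedback optimum asymptotically, while keeping finite-time convergence, exact rejection of constant disturbances, and compliance with a sufficiently large actuator bound.

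Several questions remain open. The two bounds in Theorem 3.1 differ by a factor of order $\sqrt{\ln n}$. The absolute constants were not optimized, so the results do not say how much can be gained over Proposition 2.1 for small $r$. Finally, the estimate (3) strongly amplifies measurement noise, and the limits in the presence of noise were not studied.

## A Proofs

### A.1 Proof of Proposition 2.1

The closed-loop response to the pulse $1_{[\tau,1]}$ is a $C^{r-1}$ piecewise polynomial of degree $r$ with knots $\tau,1,\dots,n$ and support in $[\tau,n]$. It starts as $(t-\tau)^r/r!$. It therefore equals $\prod_{j=1}^n(1-\tau/j)$ times the B-spline with these knots and unit integral.

All these responses are nonnegative. By (5), the worst case is $\tilde w_k(0)=1/n$ and $\dot{\tilde w}_k=1$, which occurs for $w(t)=t$. Then $x$ is eventually 1-periodic, and its mean is the sum of the first two terms in the claim. Its $r$-th derivative has slope one and zero mean on each period. So $x$ differs from its mean by the periodic extension of $B_n/n!$. ∎

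### A.2 Proof of Lemma 5.1

The function $g$ is continuous on the closed unit disc and analytic off $(-\infty,-1]$.

(a) On $[-\pi,\pi]$, the function $-\ln|\omega|$ has mean $\ln q$. Its $k$-th cosine coefficient is
$$\frac2{\pi k}\int_0^{k\pi}\frac{\sin t}{t}\,\mathrm dt=\frac1k+\frac{(-1)^{k+1}}k\int_0^\infty\frac{2\,\mathrm e^{-k\sigma}}{\pi^2+\sigma^2}\,\mathrm d\sigma .$$
This identity follows by inserting $1/t=\int_0^\infty\mathrm e^{-ty}\mathrm dy$ into $\int_{k\pi}^\infty t^{-1}\sin t\,\mathrm dt$. The right-hand side is the $k$-th Taylor coefficient of $\ln f$, and $\ln f(0)=\ln q$. Hence $|f(\mathrm e^{-\mathrm i\omega})|=1/|\omega|$.

The phase follows from $1-\mathrm e^{-\mathrm i\omega}=2\mathrm i\,\mathrm e^{-\mathrm i\omega/2}\sin(\omega/2)$. On the unit circle, $|\mathrm e^g|=2\sin(\omega/2)/(q\omega)\ge2/\mathrm e$. The minimum modulus principle extends this bound to the disc.

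(b) With $\varrho=\mathrm e^{-\sigma}$, differentiation gives
$$\Phi''(\omega)=\sin\omega\int_0^\infty\frac{\varrho(1-\varrho^2)}{(1+2\varrho\cos\omega+\varrho^2)^2}\,\frac{2\,\mathrm d\sigma}{\pi^2+\sigma^2}.$$
So $|\Phi''|\ge c|\sin\omega|$ on $(-\pi,\pi)$.

Van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2) states that $|\int A\mathrm e^{\mathrm iF}|\le CM^{-1/2}(\sup|A|+\int|A'|)$ on any interval where the smooth real phase $F$ satisfies $|F''|\ge M$. Apply it to the four intervals on which the distance to $\{0,\pm\pi\}$ lies in $[y,2y]$. Their contribution is at most $C(|\nu|y)^{-1/2}y\|A'\|_\infty$. Summing over $y=2^{-j}\pi$, $j\ge2$, proves the claim. ∎

### A.3 Proof of Lemma 5.2

(a) Symmetry under conjugation shows that $\psi$ is real. For $t>0$, move $\Gamma$ onto the two horizontal edges of $\Sigma$ to obtain
$$\psi(t)=\frac{\sin\pi t}{\pi}\int_0^\infty f(-\mathrm e^{-\sigma})^nm(-\mathrm e^{-\sigma})\mathrm e^{-\sigma t}\,\mathrm d\sigma .\tag{19}$$
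The integrand is positive, which gives the zeros and the sign. Integrating over $t$ gives
$$I=\int_0^\infty f(-\mathrm e^{-\sigma})^nm(-\mathrm e^{-\sigma})\frac{1+\mathrm e^{-\sigma}}{\pi^2+\sigma^2}\,\mathrm d\sigma .$$
The weight in (6) has unit mass, so $f(-\varrho)\ge q(1-\varrho)/(1+\varrho)$ for $\varrho\in[0,1]$. For $\sigma\ge\ln(2n)$, the integrand is thus at least $cq^n/(\pi^2+\sigma^2)$. Hence $I\ge cq^n/\ln n$.

(b) Differentiating $n$ times removes the pole at $s=0$, so $\Gamma$ can be moved onto the imaginary axis. By Lemma 5.1(a),
$$\psi^{(n)}(t)=\frac{(-1)^n}{2\pi}\int_{-\pi}^{\pi}F(\omega)\mathrm e^{-\mathrm i\omega t}\mathrm d\omega,\qquad F(\omega)=m(\mathrm e^{-\mathrm i\omega})\mathrm e^{\mathrm in\Phi(\omega)} .$$
On the unit circle, $\operatorname{Re}(1+\lambda)^{-1/2}\ge|2(1+\lambda)|^{-1/2}$. Since $|1+\varrho\lambda|\ge|1+\lambda|/2$ for $\varrho\in[0,1]$, each derivative of $g$ grows at most like a power of $1/|1+\lambda|$. So $F$, extended by zero, is smooth, with $|F|\le C$ and $|F'|\le Cn$.

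Consequently, $\psi^{(n)}$ is a Schwartz function. Plancherel's identity gives $\|\psi^{(n)}\|_2\le C$ and $\|t\psi^{(n)}\|_2\le Cn$, whence $\|\psi^{(n)}\|_1\le Cn$. Lemma 5.1(b) gives $\|\psi^{(n)}\|_\infty\le C/\sqrt n$.

The integrand in (19) vanishes to infinite order at $\sigma=0$. Thus $\psi$ and its derivatives decay faster than any power as $t\to+\infty$. Hence $\psi_R^{(n)}\to\psi^{(n)}$ in the Schwartz space, which proves (b).

(c) The function $\psi$ grows at most polynomially as $t\to-\infty$. By dominated convergence, the limit in question is $(\psi^{(n)}*\psi)(1)$. Compare this convolution with
$$\Psi(t)=\frac{(-1)^n}{2\pi\mathrm i}\int_\Gamma\chi(s)^nm(\mathrm e^{-s})^2\mathrm e^{-st}\mathrm ds .$$
Both functions have the $n$-th derivative $\frac1{2\pi}\int_{-\pi}^\pi F^2\mathrm e^{-\mathrm i\omega t}\mathrm d\omega$, and both tend to zero as $t\to+\infty$. They are therefore equal, and $\Psi(1)=(-1)^nJ_n$. ∎

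### A.4 Proof of Lemma 5.3

Suppose the claim is false, and start from any $w^1\in\mathcal W$ and $K_1=1$. Given $w^i$ and $K_i$, there is $w^{i+1}\in\mathcal W$ that agrees with $w^i$ on $[0,K_i]$ and causes $|x(t_i)|>\gamma$ at some $t_i\ge K_i$. Choose an integer $K_{i+1}>t_i$ and continue. The pointwise limit of the $w^i$ belongs to $\mathcal W$. By causality, it causes $|x(t_i)|>\gamma$ for all $i$. Since $t_i\to\infty$, this contradicts the assumption. ∎

### A.5 Proof of Lemma 5.4

On $\Sigma$, the function $\chi$ is continuous and has no zeros, and $|\chi|\to\infty$ as $s\to0$ or $s\to\infty$. Let $s_*>0$ attain the minimum $\kappa$. For some $\alpha>0$ and $l\in\mathbb N$,
$$\ln\chi(s)=\ln\kappa+\alpha(s-s_*)^{2l}+O(|s-s_*|^{2l+1}).$$
Thus $|\chi|<\kappa$ on a short segment $s_*+y\,\mathrm e^{\mathrm i\pi/(2l)}$, $0<y\le y_0$.

Let $\mathcal O$ be the component of $\{s\in\Sigma:\operatorname{Im}s\ge0,\ |\chi(s)|<\kappa\}$ that contains this segment. The minimum of $|\chi|$ over $\mathcal O$ is attained in $\mathcal O$. By the minimum modulus principle, it is attained on an edge of the upper half of $\Sigma$. This edge is not the real axis, where $\chi\ge\kappa$. On the other two edges,
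$$|\chi(\mathrm i\omega)|=1/\omega,\qquad|\chi(\sigma+\mathrm i\pi)|=\sqrt{\sigma^2+\pi^2}\,f(-\mathrm e^{-\sigma})^2 .$$
Both expressions decrease toward the corner $\mathrm i\pi$, because $f$ is positive and increasing on $[-1,0]$. Hence $\mathrm i\pi\in\mathcal O$.

The segment can therefore be continued within $\mathcal O$ to a polygonal path $\Gamma^+$ from $s_*$ to $\mathrm i\pi$. Together with its mirror image, this is the required $\Gamma$. Since $|\chi|<\kappa$ on $\Gamma^+\setminus\{s_*\}$, Laplace's method gives
$$J_n=\frac1\pi\operatorname{Im}\int_{\Gamma^+}\chi(s)^nm(\mathrm e^{-s})^2\mathrm e^{-s}\mathrm ds\sim\frac{m(\mathrm e^{-s_*})^2\mathrm e^{-s_*}}{\pi}\,\frac{\kappa^n\sin\frac\pi{2l}}{(\alpha n)^{1/(2l)}}\int_0^\infty\mathrm e^{-y^{2l}}\mathrm dy .$$
All factors are nonzero, so $|J_n|^{1/n}\to\kappa$. ∎

### A.6 Proof of Lemma 6.1

**Step 1: a flat spline of every order.** It is shown that for every $\nu\in\mathbb N$ there is a polynomial $H(\lambda)=\sum_jH_j\lambda^j$ of degree at most $3\nu^2$, divisible by $(1-\lambda)^\nu$, with $H_0=1$ and $H(\lambda)\le(1-\lambda)^\nu$ on $[0,1]$, such that
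$$\varphi_\nu(t)=\sum_{j\le t}H_j\frac{(t-j)^{\nu-1}}{(\nu-1)!}\quad\text{satisfies}\quad|\varphi_\nu(t)|\le Cq^\nu\nu^{-1/2}\mathrm e^{-t/(2\nu)}.\tag{20}$$
The divisibility makes $\varphi_\nu$ vanish outside $[0,3\nu^2]$. Part (a) then holds with $\varphi=\varphi_n$.

For $\nu=1$, take $H=1-\lambda$. For $\nu\ge2$, let $\varrho=\mathrm e^{-1/\nu}$ and
$$Y(\lambda)=\sum_{j\ge0}Y_j\lambda^j=(1-\varrho^2\lambda^2)\,\mathrm e^{-\nu g(\varrho\lambda)} .$$
The sequence $(Y_j\varrho^{-j})$ is square summable, and Lemma 5.1(a) bounds it by $2(\mathrm e/2)^\nu$. Let $M_\nu$ be the cardinal B-spline on $[0,\nu]$. Its Laplace transform is $\beta(s)^\nu$, where $\beta(s)=(1-\mathrm e^{-s})/s$. Set $\tilde\varphi=\sum_jY_jM_\nu(\cdot-j)$.

The Fourier transform of $\mathrm e^{t/\nu}\tilde\varphi(t)$ is $\beta(s)^\nu Y(\mathrm e^{-s})$ at $s=\mathrm i\omega-1/\nu$. By Lemma 5.1(a), for $|\omega|\le\pi$ it equals
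$$q^\nu A(\omega)\mathrm e^{-\mathrm i\nu\Phi(\omega)},\qquad A(\omega)=(1-\mathrm e^{-2\mathrm i\omega})\Big(\frac{\beta(\mathrm i\omega-1/\nu)}{\beta(\mathrm i\omega)}\Big)^\nu .$$
Since $\ln\beta$ is analytic for $|\operatorname{Im}s|<2\pi$, both $A$ and $A'$ are bounded uniformly in $\nu$. By Lemma 5.1(b), these frequencies contribute at most $Cq^\nu\nu^{-1/2}$ to the inverse transform.

The transform is $s^{-\nu}$ times a $2\pi$-periodic function of $\omega$. By (11), the remaining frequencies contribute at most
$$Cq^\nu\int_{-\pi}^\pi\Big(\frac{|\omega|+1/\nu}{\pi}\Big)^\nu\mathrm d\omega\le\frac{Cq^\nu}{\nu}.$$
Hence $|\tilde\varphi(t)|\le Cq^\nu\nu^{-1/2}\mathrm e^{-t/\nu}$.

Now truncate by setting $H(\lambda)=(1-\lambda)^\nu\sum_{j\le2\nu^2}Y_j\lambda^j$, so that $\varphi_\nu=\sum_{j\le2\nu^2}Y_jM_\nu(\cdot-j)$. The shifted B-splines are nonnegative and sum to one. Therefore
$$|\tilde\varphi(t)-\varphi_\nu(t)|\le\sup\{|Y_j|:j>2\nu^2,\ j\ge t-\nu\}\le C\,2^{-\nu}\mathrm e^{-t/(2\nu)} .$$
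Since $q>\frac12$, this proves (20).

Furthermore, $\sum_{j>2\nu^2}|Y_j|\le2\nu(2\mathrm e)^{-\nu}\le\varrho^2$, and $Y(\lambda)\le1-\varrho^2\lambda^2$ on $[0,1]$. The truncated sum is thus at most $Y(\lambda)+\varrho^2\lambda^2\le1$ there, which gives $H\le(1-\lambda)^\nu$.

**Step 2: moving the first knot.** Set $a(0)=1$ and $\rho_0=0$. For $\tau\in(0,1)$, use the coefficients $H_j$ for $\nu=r$ as barycentric interpolation weights, cf. Floater and Hormann (2007), and define
$$\frac1{a(\tau)}=\tau\sum_j\frac{H_j}{\tau-j},\qquad\rho_\tau(t)=\tau a(\tau)\sum_j\frac{H_j}{j-\tau}\,\frac{(t-j)_+^r-(t-\tau)_+^r}{r!}.$$
The first expression equals $1+\tau\int_0^1(1-H(\lambda))\lambda^{-\tau-1}\mathrm d\lambda$. It is therefore at least its value for $H=(1-\lambda)^r$, which by partial fractions is $\prod_{j=1}^rj/(j-\tau)$. So
$$0<a(\tau)\le\prod_{j=1}^r(1-\tau/j)\le n^{-\tau}.$$
In particular $a(\tau)\le1-\tau$, so all coefficients of $\rho_\tau$ are bounded in $\tau$. The coefficient of $(t-\tau)_+^r/r!$ is one, and that of $t_+^r/r!$ is $-a(\tau)$, as required.

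For $t>\tau$, termwise differentiation gives
$$(t-\tau)\dot\rho_\tau-r\rho_\tau=\tau a(\tau)\varphi_r$$
almost everywhere. For large $t$, $\rho_\tau$ is a polynomial of degree less than $r$, so $\rho_\tau(t)/(t-\tau)^r\to0$. Integrating yields
$$\rho_\tau(t)=-\tau a(\tau)(t-\tau)^r\int_t^\infty\frac{\varphi_r(y)}{(y-\tau)^{r+1}}\,\mathrm dy,\qquad|\rho_\tau(t)|\le\frac{a(\tau)}r\sup_{y\ge t}|\varphi_r(y)| .$$
With (20), this proves the support property and the bound for $t>\tau$. For $0\le t\le\tau$, the bound follows from $|\rho_\tau(t)|\le a(\tau)/r!$. ∎
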